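\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{When Per-Buyer Parity Levels Down in Linear Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-buyer parity requires each regulated buyer in a market, such as a housing advertiser, to reach $k$ demographic groups in fixed shares. Peysakhovich, Kroer and Usunier showed that it can \emph{level down}, leaving even the least exposed group with less exposure, and asked which valuations cause this. We study the question in Fisher markets with linear utilities. A set of positive valuations for the regulated buyers excludes leveling down, up to ties and for all supplies, budgets and competitors, if and only if its members are proportional. For arbitrary valuations we find the exact worst case, with ties broken in favor of the regulated buyers. Relative to the exposure that was already balanced buyer by buyer, the loss factor is $k-1$ when no budget can bind and $k\kappa$ in general, where $\kappa>1$ bounds the ratio of the original share-adjusted prices. We also find the exact factors when only one side's budgets can bind and when $\kappa=1$. In particular, two-group parity does not level down if all regulated buyers lean toward the same group and either no budget can bind, or shares are equal and exposure is counted at its original market value. Finally, we treat random values. Exchangeable buyers with equal budgets and bounded, continuously distributed values do not level down in the many-item limit. In contrast, group-specific affinities with log-concave noise and slack budgets produce leveling down on open sets of parameters.
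\end{abstract}

\section{Introduction}
Advertising markets decide who hears about jobs, housing and credit. A common response to unequal delivery is to require each such ad to reach demographic groups in fixed shares. The 2022 settlement between Meta and the US Department of Justice imposes an approximate rule of this kind \cite{imana}. A rule about shares says nothing about totals, so it can be met by showing the ads less often to everyone. This is called leveling down.

Peysakhovich, Kroer and Usunier \cite{pku} implement such rules in Fisher markets through taxes and subsidies, and give a market in which parity drives every constrained buyer out. Their random markets never displayed a decrease in exposure. They attributed this to uniform values and nearly full budget spending, and left open which value distributions lead to a decrease. Their work also leaves a designer with no bound on how large the decrease can be.

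We address both questions for linear utilities and any number $k\ge2$ of groups.

First, we characterize the valuations that are safe against all supplies, budgets and competitors (Theorem~\ref{thm:safe}). A single constrained buyer never levels down, apart from ties, however much it moves prices. The same holds for many buyers with proportional valuations. Any two positive valuations that are not proportional lead to leveling down in some market.

Second, we determine how far exposure can fall (Theorem~\ref{thm:exact}). Our benchmark is the part of the original exposure that already satisfied parity buyer by buyer. When all constrained buyers underserve the same group, this is all of that group's exposure. With ties broken in favor of the constrained buyers, we give the exact worst-case factor in each of four budget regimes, as a function of $k$ and the price dispersion $\kappa$. It ranges from $k-1$ to $k\kappa$. Price dispersion matters only when budgets can bind: a competitor that loses one expensive impression, for example, spends the same money on many cheap ones. The theorem also identifies two-group settings in which nothing is lost (Corollary~\ref{cor}). Full spending by the constrained buyers gives a guarantee relative to all of the protected group's exposure, but still permits a loss of order $k\kappa$ (Theorem~\ref{thm:spend}).

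Third, we ask whether leveling down is typical. It vanishes in the many-item limit when the constrained buyers are exchangeable and have equal budgets, for any bounded value distribution with a density (Theorem~\ref{thm:exch}). It is robust when buyers have different affinities for the groups, noise is log-concave and budgets are slack (Theorem~\ref{thm:lc}).

\section{Related Work}
Mittelstadt et al.\ \cite{mwr} discuss leveling down in fair classification. Ben-Porat et al.\ \cite{bst} give conditions under which a constraint on a single classifier helps the disadvantaged group. Our single-buyer result is a counterpart in which there are budgets and prices respond.

In advertising, Baumann et al.\ \cite{baumann} find leveling down in simulations and prevent it by fixing the number of impressions. Imana et al.\ \cite{imana} find in field experiments that Meta's implementation raises costs and lowers reach. Yuan et al.\ \cite{yuan} compare fairness policies in a contest between an opportunity advertiser and a rival. Competition is known to skew delivery in the first place \cite{lt,di}. Our contribution is to give worst-case guarantees on equilibrium exposure with any number of buyers.

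Celli et al.\ \cite{celli} and Livni Navon et al.\ \cite{lprs} design bidding algorithms for one advertiser with parity goals, and the latter leave markets with many such bidders to future work. Shen et al.\ \cite{shen} bound the effect of diversity constraints on agents' utilities under Nash welfare. Such bounds do not control exposure. In the examples that make Theorem~\ref{thm:exact} tight, every buyer's utility is almost unchanged.

Several of our tools are familiar. Lemma~\ref{lem:disp} is a form of the gross substitutes property, which underlies known monotonicity results for linear markets \cite{jv}. The counting in Theorem~\ref{thm:exact} resembles covering arguments for $k$-partite hypergraph matching, where the factor $k-1$ also appears \cite{furedi}. Many-item limits of Fisher markets are studied in \cite{lgk}, and Theorem~\ref{thm:lc} applies Pr\'ekopa's theorem \cite{prekopa}.

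\section{Fisher Markets}\label{sec:model}
There are $n$ buyers and $m$ divisible items. Item $j$ has supply $s_j>0$. Buyer $i$ has budget $B_i>0$, values $v_{ij}\ge0$ and utility $v_i\cdot x_i+\delta_i$, where $\delta_i$ is unspent money. Every item has positive value to some buyer. A budget is \textbf{slack} if $B_i>v_i\cdot s$, so that it can never bind.

The items are partitioned into groups $G_1,\dots,G_k$, and $g(j)$ is the group of $j$. The buyers in a set $C$ are \textbf{constrained}, and the others are \textbf{competitors}. \textbf{Per-buyer parity} requires each $i\in C$ to buy from the groups in given shares $\alpha_1,\dots,\alpha_k>0$. We measure items of $G_g$ in lots of size $\alpha_g$, and quote values and prices per lot. Parity then says that the \textbf{exposure} $e_{ig}=\sum_{j\in G_g}x_{ij}$ does not depend on $g$.

A \textbf{status quo} is a market equilibrium, that is, a solution of the Eisenberg--Gale program \cite{eg,fppe}
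\begin{equation}\label{eq:eg}
\max_{x,\delta\ge0}\ \sum_i \big(B_i\log(v_i\cdot x_i+\delta_i)-\delta_i\big)
\quad\text{s.t.}\quad \sum_i x_{ij}\le s_j\ \ \forall j .
\end{equation}
A \textbf{parity equilibrium} is a solution of \eqref{eq:eg} with the parity constraints added. This is the tax-subsidy equilibrium of \cite{pku}. By the KKT conditions, a feasible $x$ solves either program exactly when there are prices $p$, bid multipliers $\beta$ and subsidies $\lambda$ such that:
\begin{itemize}
\item[(E1)] $0<\beta_i\le1$, and $\beta_iv_i\cdot x_i\le B_i$ with equality if $\beta_i<1$;
\item[(E2)] $\beta_iv_{ij}+\lambda_{ig(j)}\le p_j$, with equality if $x_{ij}>0$;
\item[(E3)] $p_j\ge0$, and $j$ is sold out if $p_j>0$.
\end{itemize}
In a status quo $\lambda=0$. In a parity equilibrium $\lambda_i=0$ for competitors and $\sum_g\lambda_{ig}=0$ for $i\in C$. Negative subsidies are taxes. In both cases buyer $i$ spends $p\cdot x_i=\beta_iv_i\cdot x_i$. Utilities $B_i/\beta_i$ are the same in all solutions of a program, and multipliers that support one solution support all of them. Status quo prices are unique and positive.

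Unprimed symbols refer to the status quo and primed symbols to the market after the intervention. We write
\[
w_{ij}=\beta_iv_{ij},\qquad \rho_i=\beta_i'/\beta_i,\qquad \pi_j=p_j'/p_j,\qquad y=\sum_{i\in C}x_i,\qquad y'=\sum_{i\in C}x_i' .
\]
A \textbf{tuple} $J$ consists of one item from each group, and $p(J)=\sum_{j\in J}p_j$. A bundle with $e$ units from every group splits into tuples of total mass $e$. Summing (E2) over a tuple gives, for $i\in C$,
\begin{equation}\label{eq:tuple}
\rho_iw_i(J)\le p'(J),\quad\text{with equality if } J\subseteq\operatorname{supp}x_i' .
\end{equation}

\subsection{Measuring Exposure}
Before the intervention, group $g$ has exposure $E_g=\sum_{i\in C}e_{ig}$. The \textbf{protected group} attains $E_*=\min_gE_g$. Afterwards buyer $i$ has a common exposure $e_i'$ to all groups, and every group has exposure $E'=\sum_{i\in C}e_i'$. Parity \textbf{levels down} if $E'<E_*$.

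The \textbf{balanced exposure} is $M=\sum_{i\in C}m_i$, where $m_i=\min_ge_{ig}$. It is what would remain if each buyer met the constraint by discarding its excess. The status quo is \textbf{aligned} if one group attains $m_i$ for every $i\in C$. In that case $M=E_*$.

The market has \textbf{price dispersion} at most $\kappa$ if $\max_jp_j\le\kappa\min_jp_j$ in the status quo.

Ties can make exposure differ between equilibria of one market. Each guarantee below says how ties are treated. Our counterexamples hold for every choice of equilibria.

\section{Second-Order Effects}
An intervention on $C$ reaches the competitors only through prices. Their response obeys the following inequality.

\begin{lemma}\label{lem:disp}
Suppose that $(x',p')$ is supply-feasible and satisfies (E3), and that every competitor satisfies (E1) and (E2) with $\lambda_i=0$. Then for every nondecreasing $\varphi:[0,\infty)\to\mathbb R$ with $\varphi(1)=0$,
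\[
\sum_jp_j\,\varphi(\pi_j)\,(y_j'-y_j)\ \ge\ 0 .
\]
\end{lemma}

For example, among the items that became dearer, the holdings of $C$ do not fall when valued at the old prices. This is a statement about money, whereas exposure is a quantity. When $C$ behaves like one buyer, a suitable $\varphi$ converts the first into the second. Write $t^+=\max\{t,0\}$.

\begin{lemma}\label{lem:sub}
In the setting of Lemma~\ref{lem:disp}, suppose that there are $w,\ell\in\mathbb R^m$ and $r>0$ such that
\begin{itemize}
\item[(i)] $w_j\le p_j$, with equality if $y_j>0$;
\item[(ii)] $rw_j+\ell_j\le p_j'$, with equality if $y_j'>0$;
\item[(iii)] $w\cdot y'\ge w\cdot y$ if $r<1$.
\end{itemize}
Then $\sum_j\ell_j^+(y_j'-y_j)\ge0$.
\end{lemma}

A single buyer facing any schedule $\ell$ of taxes and subsidies satisfies (i)--(iii), with $w=w_i$ and $r=\rho_i$. The law of demand would give the inequality with $\ell_j$ in place of $\ell_j^+$, which allows every purchase to fall. Lemma~\ref{lem:sub} says that the subsidized purchases, weighted by their subsidies, do not fall, whatever taxes accompany them. All proofs are in the Appendix.

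\section{Which Valuations Are Safe}
Fix the items and their groups. A set $V$ of strictly positive valuation vectors is \textbf{safe} if the following holds in every market whose constrained buyers have valuations in $V$. For every status quo $x$ and every parity equilibrium $x'$, either $E'\ge E_*$ or $x'$ is itself a status quo. In the second case the constraint has only broken a tie.

\begin{theorem}\label{thm:safe}
$V$ is safe if and only if all its members are proportional. If $V$ is not safe and is closed under positive scaling, then there is a market with two constrained buyers from $V$ in which $E_*=1$ and $E'=0$.
\end{theorem}

The intuition is that parity subsidies sum to zero, so a nonzero schedule subsidizes some group. Proportional buyers act as one buyer, and Lemma~\ref{lem:sub} then shows that some subsidized group keeps its exposure.

The theorem has a consequence for audits. Within this model, an experiment that turns on parity for one campaign among unconstrained competitors cannot lower that campaign's exposure to every group, apart from ties. The loss is borne by the audiences of other campaigns, so it does not appear in the treated campaign's statistics.

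\section{How Far Exposure Can Fall}
Multiply the values of the constrained buyers by $\theta>1$ and take a parity equilibrium. Any limit point of these allocations as $\theta\downarrow1$ is a parity equilibrium of the original market, and we call it \textbf{favorable}. One always exists. Some tie-breaking rule is necessary, since an indifferent buyer could otherwise leave the market for no reason.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \multicolumn{2}{c}{Competitors' budgets}\\
Budgets in $C$ & slack & arbitrary\\
\midrule
slack & $k-1$ & $(k-1)\kappa$\\
arbitrary & $\max\{\kappa,\ k+\frac{\kappa-1}{k}\}$ & $k\kappa$\\
\bottomrule
\end{tabular}
\caption{The exact worst-case factor $\Lambda$ for $\kappa>1$. For $\kappa=1$, $\Lambda=k-1$ in all four regimes.}\label{tab}
\end{table}

\begin{theorem}\label{thm:exact}
Suppose that the price dispersion is at most $\kappa$. For every status quo and every favorable parity equilibrium,
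\[
E'\ \ge\ M/\Lambda ,
\]
where $\Lambda$ is given in Table~\ref{tab}. For every $k\ge2$ and $\kappa\ge1$, each of these factors is best possible. In addition, whatever the dispersion,
\begin{equation}\label{eq:value}
p\cdot y'\ \ge\ \frac{k}{k+1}\sum_{i\in C}\min_g\sum_{j\in G_g}p_jx_{ij}.
\end{equation}
\end{theorem}

We sketch the reason, ignoring ties. A buyer with a slack budget gives up a tuple only if one of its items has become dearer. Each tuple it buys contains at most $k-1$ dearer items, because the tuple as a whole must break even. So one new tuple displaces at most $k-1$ old ones. Competitors with binding budgets multiply the displacement by $\kappa$, since they replace a lost expensive item with $\kappa$ cheap ones. Constrained buyers with binding budgets can raise their bids in all $k$ groups at once, which turns $k-1$ into $k$.

The examples attaining $k-1$, $(k-1)\kappa$ and $k\kappa$ are aligned, so there the protected group loses the full factor. Leveling down therefore does not need buyers who lean in opposite directions, as they do in the example of \cite{pku}.

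The theorem also shows when two-group parity is harmless. Suppose that a designer counts a unit of item $j$ as $p_j$ units of exposure and requires equal exposure to both groups. After this change of units all prices equal $1$.

\begin{corollary}\label{cor}
Let $k=2$. In an aligned market, a favorable parity equilibrium does not level down in either of the following cases.
\begin{enumerate}
\item All budgets are slack.
\item Shares are equal, and exposure is measured at status quo prices, both in the constraint and in the definitions of alignment and leveling down.
\end{enumerate}
\end{corollary}

The second case allows arbitrary valuations and budgets, and the designer needs to observe only the status quo. It is sharp: any dispersion $\kappa>1$ permits a loss factor approaching $2\kappa$.

\subsection{Full Budget Spending}
When buyers lean in opposite directions, $M$ can be zero while $E_*$ is large. In the example of \cite{pku} the constrained buyers then keep their money. If they spend it, we obtain a bound in terms of $E_*$ itself.

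\begin{theorem}\label{thm:spend}
Suppose that the price dispersion is at most $\kappa$. In every parity equilibrium in which each constrained buyer spends its whole budget, $E'\ge E_*/(2k\kappa)$ for every status quo. For each $\kappa>1$ there are such markets with $E'/E_*$ arbitrarily close to $1/(k\kappa)$.
\end{theorem}

\section{Random Markets}
We now compare two kinds of random values. In the first, constrained buyers differ from item to item but not systematically.

Fix the buyers and their budgets. For each $g$, let $\sigma_g>0$ and let $\mu_g$ be a distribution on $[0,1]^n$ with a density. The $N$th market has $N$ items in each group $g$, each with supply $\sigma_g/N$. Their value vectors are the first $N$ terms of an i.i.d.\ sequence from $\mu_g$.

\begin{theorem}\label{thm:exch}
Suppose that the constrained buyers have equal budgets and that each $\mu_g$ is invariant under permutations of $C$. Then almost surely, for every choice of equilibria, $\liminf_{N\to\infty}(E'-E_*)\ge0$.
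\end{theorem}

The distributions may differ arbitrarily between groups, values may be correlated, and budgets may or may not bind.

In the second kind of market, buyers have their own affinities for the groups. There is a continuum of items, and group $g$ has mass $\alpha_g$, with $\sum_g\alpha_g=1$. Thus $e_{ig}$ is the fraction of group $g$ that buyer $i$ wins. On an item of group $g$, the value of $i\in C$ minus the highest competitor value is $d_{ig}+\xi_i$. The highest competitor value is positive, $d_{ig}$ is a constant, and the noise vector $\xi$ has the same density in all groups.

\begin{theorem}\label{thm:lc}
If all budgets are slack and the density of $\xi$ is log-concave, then
\[
\sum_{i\in C}\prod_ge_{ig}^{\alpha_g}\ \le\ E'\ \le\ 1-\prod_g(1-E_g)^{\alpha_g}.
\]
In particular, if all groups start with the same exposure, then $E'\le E_*$.
\end{theorem}

To see the role of the distribution, take two groups of equal mass and two constrained buyers. Let their affinities be $(-a,-b)$ and $(-b,-a)$, and let their noise be i.i.d.\ with any density and distribution function $F$. The equilibrium computed in the proof gives
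\[
E_*-E'=F\Big(\frac{a+b}2\Big)^2-F(a)F(b).
\]
This is nonnegative for all $a,b$ exactly when $F$ is log-concave. For normal noise it is positive whenever $a\ne b$. For noise uniform on $[0,1]$ and $a,b\in[0,1]$ it equals $(a-b)^2/4$. Exposures are continuous in the affinities, so these losses persist on open sets of parameters.

\section{Conclusion and Future Directions}
In linear Fisher markets, leveling down requires differences between the constrained buyers. Relative to balanced exposure, its worst case is determined by the number of groups, the dispersion of prices, and whose budgets can bind. A designer can evaluate the bounds of Theorem~\ref{thm:exact} for arbitrary budgets from status quo prices and allocations alone.

Several questions remain. Theorem~\ref{thm:spend} leaves a factor of two. Our example for the term $\kappa$ in the lower left entry of Table~\ref{tab} is not aligned, so that entry may improve for aligned markets. Theorem~\ref{thm:exch} gives no rate and does not cover markets as small as those simulated in \cite{pku}. Finally, we have treated per-unit taxes and subsidies, while deployed systems may adjust bids multiplicatively \cite{imana}.

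\appendix
\section{Proof of Results}

\subsection{Second-Order Effects}
\begin{proof}[Proof of Lemma~\ref{lem:disp}]
The status quo sells every item. Hence $y_j'-y_j=\sum_{i\notin C}(x_{ij}-x_{ij}')-u_j$, where $u_j$ is the amount left unsold afterwards. If $u_j>0$ then $\pi_j=0$ and $\varphi(\pi_j)\le0$. So it suffices to show, for each competitor $i$, that
\[
\sum_jp_j\varphi(\pi_j)x_{ij}'\ \le\ \varphi(\rho_i)\,p\cdot x_i\ \le\ \sum_jp_j\varphi(\pi_j)x_{ij}.
\]
If $x_{ij}>0$ then $p_j'\ge\rho_iw_{ij}=\rho_ip_j$, which gives the second inequality. If $x_{ij}'>0$ then $p_j'=\rho_iw_{ij}\le\rho_ip_j$, so $\pi_j\le\rho_i$. We prove the first inequality in three cases.

If $\rho_i=1$, its left side is at most $0$ and its right side is $0$.

If $\rho_i>1$, then $\beta_i<1$, so $p\cdot x_i=B_i$. Also $\varphi(\rho_i)\ge0$. The left side is at most $\varphi(\rho_i)\sum_{j:\pi_j>1}p_jx_{ij}'\le\varphi(\rho_i)\,p'\cdot x_i'\le\varphi(\rho_i)B_i$.

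If $\rho_i<1$, then $\beta_i'<1$, so $p\cdot x_i'\ge p'\cdot x_i'=B_i\ge p\cdot x_i$. Also $\varphi(\rho_i)\le0$. The left side is at most $\varphi(\rho_i)\,p\cdot x_i'\le\varphi(\rho_i)\,p\cdot x_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $z=y'-y$. If $z_j>0$ then $y_j'>0$, so $p_j'-rp_j\le\ell_j$. If $z_j<0$ then $y_j>0$, so $p_j'-rp_j\ge\ell_j$. In both cases $z_j\ell_j^+\ge z_j(p_j'-rp_j)^+$. Lemma~\ref{lem:disp} with $\varphi(\pi)=(\pi-r)^+-(1-r)^+$ now gives
\[
\sum_j\ell_j^+z_j\ \ge\ \sum_jp_j(\pi_j-r)^+z_j\ \ge\ (1-r)^+\,p\cdot z .
\]
The last term is zero if $r\ge1$. If $r<1$ it is nonnegative, because $p\cdot z\ge w\cdot y'-w\cdot y\ge0$.
\end{proof}

\subsection{Safe Valuations}
\begin{proof}[Proof of Theorem~\ref{thm:safe}]
\emph{Proportional valuations are safe.} Let $v_i=c_iv$ for $i\in C$. Put $b=\max_{i\in C}\beta_ic_i$ and $b'=\max_{i\in C}\beta_i'c_i$, and let $\lambda^*$ be the subsidy vector of a buyer attaining $b'$. We verify the hypotheses of Lemma~\ref{lem:sub} for $w=bv$, $r=b'/b$ and $\ell_j=\lambda^*_{g(j)}$.

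By (E2), $bv\le p$. If $i\in C$ and $x_{ij}>0$, then $p_j=\beta_ic_iv_j\le bv_j$. This proves (i), and shows that $\beta_ic_i=b$ whenever $x_i\ne0$.

By (E2), $b'v+\ell\le p'$. For $i\in C$, parity gives $\ell\cdot x_i'=0$, so
\[
p'\cdot x_i'=\beta_i'c_i\,v\cdot x_i'\le(b'v+\ell)\cdot x_i'\le p'\cdot x_i' .
\]
Equality holds throughout. This proves (ii), and shows that $\beta_i'c_i=b'$ whenever $x_i'\ne0$.

If $r<1$, every $i\in C$ with $x_i\neq0$ has $\beta_i'<\beta_i\le1$. Then $\beta_i'v_i\cdot x_i'=B_i\ge\beta_iv_i\cdot x_i$, so $v\cdot x_i'\ge v\cdot x_i$. This proves (iii).

Therefore $\sum_g(\lambda_g^*)^+(E'-E_g)\ge0$. If $\lambda^*\ne0$, it has a positive entry, so $E'\ge E_g\ge E_*$ for some $g$. If $\lambda^*=0$, then $\beta_i'v_i\le b'v\le p'$ for all $i\in C$, with equality on the support of $x_i'$. So $x'$ is a status quo.

\emph{Other sets are not safe.} Let $v,\tilde v\in V$ be non-proportional. The ratio $v_j/\tilde v_j$ is non-constant on some tuple $J$, since otherwise it would be constant on all items. Choose $c$ strictly between its extreme values on $J$ and different from all its values. Exchanging $v$ and $\tilde v$ if necessary, we may assume $c\ge1$.

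Give every item supply $1$. For $j\in J$ let $p_j=\max\{v_j/c,\tilde v_j\}$, and let $J_1\subsetneq J$ be the nonempty set where $v_j/c$ is larger. For $j\notin J$ let $p_j=H$, where $H>\sum_h(v_h+\tilde v_h)$. Buyer 1 has valuation $v$ and budget $p(J_1)$. Buyer 2 has valuation $\tilde v$ and a slack budget. A competitor with a slack budget values $j\in J$ at $(1-\varepsilon)p_j$ and all other items at $H$. With $\beta_1=1/c$ and the other multipliers equal to $1$, each item has a unique highest bidder. So the status quo is unique, buyers 1 and 2 together hold exactly $J$, and $E_*=1$.

Choose $\varepsilon>0$ with $(1-\varepsilon)p(J)>\max\{p(J_1),\tilde v(J)\}$. In any parity equilibrium the competitor's bids make $J$ cost at least $(1-\varepsilon)p(J)$, and every other tuple cost at least $H$. By \eqref{eq:tuple}, buyer 2 buys nothing. Buyer 1 can afford less than one tuple. Hence $E'<1$.

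If $V$ is closed under scaling, give buyer 1 the valuation $v/c$ and a slack budget, and also require $(1-\varepsilon)p(J)>v(J)/c$. Then neither buyer buys anything.
\end{proof}

\subsection{Worst-Case Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The matching examples are in Appendix~\ref{app:ex}. For the bounds, scale money so that $1\le p_j\le\kappa$. Fix $\theta>1$ close enough to $1$ that slack budgets stay slack when values are multiplied by $\theta$.

In this proof, primes refer to a parity equilibrium in which the values of $C$ are multiplied by $\theta$, and we absorb this factor into $\beta_i'$. Thus for $i\in C$ we have $\beta_i'\le\theta$, and the budget is exhausted if $\beta_i'<\theta$. Lemma~\ref{lem:disp}, (E2) and \eqref{eq:tuple} hold as stated. We show that $M\le\theta\Lambda E'$. The theorem follows as $\theta\downarrow1$. Limit points exist and are optimal, because the objective is continuous in $\theta$ and we may restrict to the fixed compact feasible set with $\delta_i\le B_i$.

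Let $\varphi$ equal $0$ below $\theta$, $1/k$ at $\theta$, and $1$ above $\theta$. Put $f_j=\varphi(\pi_j)$. For $i\in C$ we have four facts.
\begin{itemize}
\item[(F1)] If $\rho_i\ge\theta$, every tuple $J\subseteq\operatorname{supp}x_i$ has $f(J)\ge1$, and so $m_i\le f\cdot x_i$. Indeed, \eqref{eq:tuple} gives $p'(J)\ge\theta p(J)$, so on $J$ either some $\pi_j>\theta$ or all $\pi_j=\theta$.
\item[(F2)] If $\rho_i\le\theta$, every tuple $J\subseteq\operatorname{supp}x_i'$ has $f(J)\le k-1$, and so $f\cdot x_i'\le(k-1)e_i'$. Indeed, $p'(J)\le\theta p(J)$, so on $J$ either some $\pi_j<\theta$ or all $\pi_j=\theta$.
\item[(F3)] If $\rho_i<\theta$, then $\beta_i'<\theta$, so $p\cdot x_i\le B_i=\rho_iw_i\cdot x_i'\le\theta\,p\cdot x_i'$. In particular $m_i\le\theta\kappa e_i'$.
\item[(F4)] If $\rho_i>\theta$, then $\beta_i<1$, so $p'\cdot x_i'\le B_i=p\cdot x_i$.
\end{itemize}
Lemma~\ref{lem:disp} gives
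\begin{equation}\label{eq:k}
f\cdot y\ \le\ \sum_jf_jp_jy_j\ \le\ \sum_jf_jp_jy_j'\ \le\ \kappa\,f\cdot y' .
\end{equation}
If the competitors' budgets are slack, their values are at most $p$. An item with $f_j>0$ has $p_j'>p_j$, so it is then sold entirely to $C$. Together with \eqref{eq:k}, this shows that
\begin{equation}\label{eq:one}
f\cdot y\le f\cdot y'\qquad\text{if the competitors' budgets are slack or }\kappa=1 .
\end{equation}

\emph{Slack budgets in $C$.} Here $\rho_i=\theta$ for all $i\in C$. By (F1) and (F2), $M\le f\cdot y$ and $f\cdot y'\le(k-1)E'$. Now \eqref{eq:one} and \eqref{eq:k} give the first row of the table.

\emph{Arbitrary budgets.} Let $L=\{i\in C:\rho_i<\theta\}$. By (F1), \eqref{eq:k} and (F3),
\[
M\ \le\ \kappa\sum_{i\in C}f\cdot x_i'+\theta\kappa\sum_{i\in L}e_i' .
\]
We have $f\cdot x_i'\le ke_i'$ always, and $f\cdot x_i'\le(k-1)e_i'$ on $L$. Hence $M\le\theta k\kappa E'$.

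In the two remaining cases \eqref{eq:one} holds. Put $D_i=f\cdot(x_i'-x_i)$, so that $\sum_{i\in C}D_i\ge0$. It suffices to prove $m_i+D_i\le\theta\Lambda e_i'$ for each $i\in C$.

\emph{Slack competitors and $\kappa>1$.} If $\rho_i\ge\theta$, (F1) gives $m_i+D_i\le ke_i'\le\Lambda e_i'$. Suppose $\rho_i<\theta$, and let $\tau_g=\lambda_{ig}/(\theta-\rho_i)$. For $j\in G_g$, (E2) gives
\begin{align*}
x_{ij}'>0,\ f_j>0&\ \Longrightarrow\ \theta p_j\le p_j'\le\rho_ip_j+\lambda_{ig}\ \Longrightarrow\ p_j\le\tau_g,\\
x_{ij}>0,\ f_j<1&\ \Longrightarrow\ \theta p_j\ge p_j'\ge\rho_ip_j+\lambda_{ig}\ \Longrightarrow\ p_j\ge\tau_g .
\end{align*}
Take tuples of total mass $m_i$ from $x_i$. Those containing an item with $f_j=1$ have mass at most $f\cdot x_i$. Each of the others has old price at least $c=\sum_g\max\{1,\tau_g\}$, so by (F3) their mass is at most $\theta\,p\cdot x_i'/c$. Therefore
\[
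m_i+D_i\ \le\ \theta\,(f+p/c)\cdot x_i' .
\]
Let $J\subseteq\operatorname{supp}x_i'$ be a tuple with $t$ items on which $f_j>0$. Since $p'(J)<\theta p(J)$, we have $t\le k-1$. Let $h$ be the sum of $\tau_g$ over the groups of these $t$ items, so that $h\ge t$. Then
\[
f(J)+\frac{p(J)}c\ \le\ t+\frac{h+(k-t)\kappa}{h+k-t}\ \le\ t+\frac{t+(k-t)\kappa}{k}.
\]
The right side is affine in $t$. It equals $\kappa$ at $t=0$ and $k+(\kappa-1)/k$ at $t=k-1$, so it is at most $\Lambda$. Summing over the tuples of $x_i'$ completes this case.

\emph{The case $\kappa=1$.} Here all $p_j=1$. Let $q_g=\rho_i+\lambda_{ig}$, so that the $q_g$ have mean $\rho_i$. By (E2), the items of $G_g$ in $x_i$ have $\pi_j\ge q_g$, and those in $x_i'$ have $\pi_j\le q_g$. Define
\[
\Delta_g=\sum_{j\in G_g:\,f_j>0}x_{ij}'-e_{ig}.
\]
Then $\Delta_g\le e_i'-m_i$ and $D_i\le\sum_g\varphi(q_g)\Delta_g$. As in (F1) and (F2), the sum $\Phi=\sum_g\varphi(q_g)$ is at least $1$ if $\rho_i\ge\theta$, and at most $k-1$ if $\rho_i\le\theta$.

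Suppose $e_i'<m_i$. If $\rho_i\ge\theta$, then $D_i\le\Phi(e_i'-m_i)\le e_i'-m_i$. If $\rho_i<\theta$, then $D_i\le0$, and $m_i\le\theta e_i'$ by (F3). In both cases $m_i+D_i\le\theta e_i'$.

Suppose $e_i'\ge m_i$. We claim that $D_i\le(k-1)(e_i'-m_i)$, which implies $m_i+D_i\le(k-1)e_i'$. If $\rho_i\le\theta$, the claim follows from $\Phi\le k-1$. If $\rho_i>\theta$, then (F4) gives $\sum_g\Delta_g\le0$, since items with $f_j>0$ now cost more than $1$. Hence
\[
D_i\ \le\ \sum_g\big(\varphi(q_g)-\min_h\varphi(q_h)\big)\Delta_g .
\]
The coefficients lie in $[0,1]$ and one of them is zero, which proves the claim.

\emph{Proof of \eqref{eq:value}.} Let $S_i=\min_g\sum_{j\in G_g}p_jx_{ij}$. Suppose $\rho_i\ge\theta$ and $S_i>0$. Apply (F1) to the tuple that minimizes $f_j$ over $\operatorname{supp}x_i$ in each group. This gives $S_i\le\sum_jf_jp_jx_{ij}$. By \eqref{eq:k}, these buyers contribute at most $p\cdot y'$ to $\sum_iS_i$. If $\rho_i<\theta$, then $S_i\le p\cdot x_i/k\le\theta\,p\cdot x_i'/k$. Thus $\sum_iS_i\le(1+\theta/k)\,p\cdot y'$, and we let $\theta\downarrow1$.
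\end{proof}

Corollary~\ref{cor} is the case $\Lambda=k-1=1$ with $M=E_*$.

\begin{proof}[Proof of Theorem~\ref{thm:spend}]
The example is in Appendix~\ref{app:ex}. For the bound, scale money so that $1\le p_j\le\kappa$, and let $T=\{j:\pi_j>1\}$. Take $E_*$ units of each group from $y$ and match them into tuples. Record the original owner $i(j)\in C$ of each item $j$ in each tuple.

By Lemma~\ref{lem:disp} with $\varphi(\pi)=\mathbf 1\{\pi>1\}$, the tuples that meet $T$ have mass at most $\sum_{j\in T}p_jy_j\le p\cdot y'$.

Let $J$ be one of the other tuples. For $j\in J$, \eqref{eq:tuple} gives $\rho_{i(j)}p_j\le p'(J)\le p(J)$. By Cauchy--Schwarz,
\[
\sum_{j\in J}\frac{p_j}{\rho_{i(j)}}\ \ge\ \frac{\sum_{j\in J}p_j^2}{p(J)}\ \ge\ \frac{p(J)}k\ \ge\ 1 .
\]
So these tuples have mass at most
\[
\sum_{i\in C}\frac{p\cdot x_i}{\rho_i}\ \le\ \sum_{i\in C}\frac{B_i}{\rho_i}\ =\ \sum_{i\in C}w_i\cdot x_i'\ \le\ p\cdot y',
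\]
where the equality uses full spending. Hence $E_*\le2\,p\cdot y'\le2k\kappa E'$.
\end{proof}

\subsection{Random Markets}
\begin{proof}[Proof of Theorem~\ref{thm:exch}]
Almost surely, the empirical distribution of each group converges weakly to $\mu_g$. Fix such an outcome. It suffices to show that every subsequence has a further subsequence along which $E'-E_*$ has a nonnegative limit.

\emph{Passing to the limit.} By (E1), all bid multipliers of buyer $i$ lie between $\min\{1,B_i/\sum_g\sigma_g\}$ and $1$. By (E2), $\lambda_{ig}\le p_j'$ for all $j\in G_g$, and total spending is at most $\sum_hB_h$. So $\lambda_{ig}\le\sum_hB_h/\sigma_g$. Since $\sum_g\lambda_{ig}=0$, the subsidies are bounded. Pass to a subsequence along which $(\beta,\beta',\lambda)$ converges, and use the same symbols for the limit.

Because $\mu_g$ has a density, for almost every value vector $v$ the limiting bids are distinct from each other and from zero. Near such a $v$, for large $N$, the same buyer wins the whole item, or it is unsold. By weak convergence, all exposures and bundle values therefore converge to those of the allocations $x,x'$ that give each item to its highest positive limiting bid. These satisfy (E1)--(E3), and $x'$ satisfies parity, in the market whose items have measure $\sigma_g\mu_g$. Lemma~\ref{lem:sub} holds in this market with integrals in place of sums, since all integrands in its proof are bounded.

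\emph{Symmetry.} Let $b\in(0,1]^n$, and let $t$ range over subsidies with $\sum_gt_{ig}=0$ on $C$ and $t_i=0$ elsewhere. Define the convex function
\[
\Psi(b,t)=\sum_g\sigma_g\int\max_i\,(b_iv_i+t_{ig})^+\,d\mu_g(v)-\sum_iB_i\log b_i .
\]
Let $U_i$ be the value of $x_i'$ to buyer $i$. Then
\[
\Psi(b,t)\ \ge\ \sum_i(b_iU_i-B_i\log b_i)\ \ge\ \sum_i(\beta_i'U_i-B_i\log\beta_i')\ =\ \Psi(\beta',\lambda).
\]
The first inequality holds because $x'$ is feasible and satisfies parity. It is tight only if $x'$ satisfies (E2) and (E3) almost everywhere for the bids $(b,t)$, with the highest bid, or zero, as price. The second follows from (E1) and is tight only if $b=\beta'$.

The function $\Psi$ is invariant under permutations of $C$, so the average of $(\beta',\lambda)$ over these permutations also minimizes it. Hence $\beta_i'$ has a common value $\beta_C'$ on $C$, and we may take a common subsidy vector $\lambda^*$ on $C$. The same argument applied to $x$ shows that $\beta$ is the unique minimizer of $\Psi(\cdot,0)$ and has a common value $\beta_C$ on $C$.

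\emph{Conclusion.} Apply Lemma~\ref{lem:sub} with $w(v)=\beta_C\max_{i\in C}v_i$, $r=\beta_C'/\beta_C$ and $\ell=\lambda_g^*$ on group $g$. Conditions (i) and (ii) are (E2). If $r<1$, then $w\cdot y'=\sum_{i\in C}B_i/r\ge w\cdot y$, which is (iii). So $E'\ge E_*$ in the limit if $\lambda^*\ne0$. If $\lambda^*=0$, then $\beta'$ minimizes $\Psi(\cdot,0)$, so $\beta'=\beta$, $x'=x$ and $E'=E_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
For $d\in\mathbb R^C$, let $W_i(d)$ be the probability that $d_i+\xi_i$ is positive and is the largest coordinate of $d+\xi$. Let $W_0(d)$ be the probability that all coordinates are negative. Ties have probability zero. Writing $d_g=(d_{ig})_{i\in C}$, we have $e_{ig}=W_i(d_g)$ and $1-E_g=W_0(d_g)$.

Let $\bar d=\sum_g\alpha_gd_g$, and give buyer $i$ the subsidy $\bar d_i-d_{ig}$ per item of group $g$. Per lot this is $\alpha_g(\bar d_i-d_{ig})$, which sums to zero over $g$. Buyer $i$ now wins the fraction $W_i(\bar d)$ of every group, so we have a parity equilibrium. It is unique up to null sets, because these multipliers support every solution and there are almost surely no ties. Thus $e_i'=W_i(\bar d)$ and $1-E'=W_0(\bar d)$. So far we have not used log-concavity.

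Pr\'ekopa's theorem \cite{prekopa} states that marginals of log-concave functions are log-concave. It implies that $d\mapsto\Pr[d+\xi\in K]$ is log-concave for every convex set $K$. Each of $W_0$ and $W_i$ has this form. Hence $e_i'\ge\prod_ge_{ig}^{\alpha_g}$ and $1-E'\ge\prod_g(1-E_g)^{\alpha_g}$.
\end{proof}

\section{Additional Examples}\label{app:ex}
Call $\rho_iw_{ij}-p_j'$ the \textbf{margin} of buyer $i$ on item $j$. To verify (E2) for a constrained buyer, it suffices to check \eqref{eq:tuple}. Indeed, if $\eta_g$ is its largest margin in group $g$, we can then take $\lambda_{ig}=-\eta_g+\frac1k\sum_h\eta_h$.

Throughout, $\varepsilon\downarrow0$ with $k$ and $\kappa$ fixed, $\gamma=\varepsilon^{1/3}$, and unspecified bids are zero. In the status quo each item is held entirely by one buyer, who bids its price, and all other bids are strictly lower. So the status quo is unique.

\subsection{Tightness of Theorem~\ref{thm:exact}}
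The four examples share the following parts.
\begin{itemize}
\item There are \emph{targets} $a_g\in G_g$, each with supply $1$, which form a tuple $A$.
\item A constrained \emph{mover} bids $(1-\varepsilon)p_j$ on each target that it does not hold.
\item A competitor with a slack budget values each non-target item at $(1-\varepsilon)p_j$. After the intervention it buys these items at that price, unless we say otherwise.
\item \emph{Fragile} buyers are constrained, have slack budgets, and value only the items they hold. A \emph{balanced} fragile buyer holds equal amounts of $k$ items of price $1$, one from each group. A \emph{lone} fragile buyer holds one target.
\end{itemize}
A \emph{paced} buyer has values equal to twice its status quo bids and a budget equal to its status quo spending. So $\beta_i=1/2$, and (E1) allows any $\rho_i$ near $1$ at which the budget is spent.

In each example, all prices and multipliers change by $o(1)$, and one item of each balanced fragile buyer rises in price to $1+k\varepsilon$. That buyer's own tuple then has total margin $(k-1)\varepsilon-k\varepsilon<0$. Any item on which a buyer bids zero has margin at most $-1+o(1)$, while all other margins are $o(1)$. So every tuple has negative margin for every fragile buyer. We will make $A$ break even for the mover, with $a_g$ its unique best item in each group. It follows that $E'\le1$ in every parity equilibrium, with equality in the one we construct. It remains to give the prices and compute $M$.

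\paragraph{Example 1: factor $k-1$.} All prices are $1$ and all budgets are slack. The mover holds $a_1$. Each $a_g$ with $g\ge2$ belongs to a separate balanced fragile buyer. Afterwards these targets cost $1+k\varepsilon$, and $a_1$ is priced so that $A$ breaks even. Here $M=k-1$. This example also settles $\kappa=1$.

\paragraph{Example 2: factor $(k-1)\kappa$.} The mover has a slack budget and holds $a_1$, which has price $1$. The other targets have price $\kappa$ and are held by a paced competitor $W$ with budget $B_W=(k-1)\kappa$. One balanced fragile buyer holds $B_W/(1+k\varepsilon)$ units of each of $k$ further items, and $W$ bids $1-\varepsilon$ on one of them, $b$.

Afterwards $\rho_W=(1+k\varepsilon)/(1-\varepsilon)$, and $W$ spends its budget on all of $b$ at price $1+k\varepsilon$. The targets $a_2,\dots,a_k$ cost $\kappa(1+2k\varepsilon)>\rho_W\kappa$, and $a_1$ is priced so that $A$ breaks even. Here $M\to(k-1)\kappa$.

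\paragraph{Example 3: factor $k\kappa$, for $\kappa>1$.} Modify Example 2 so that all $k$ targets have price $\kappa$ and are held by $W$, with $B_W=k\kappa$. The mover is now paced. It holds $kQ$ units of an item $c\in G_1$ of price $1$, where $Q=(1+\gamma)(1-\varepsilon)\kappa$.

Afterwards $W$ behaves as before and the mover has $\rho=1+\gamma$. With $\eta=\gamma(1+\kappa)/2$, let $a_1$ cost $Q-\eta$ and each other target cost $Q+\eta/(k-1)$. Then $A$ breaks even and exhausts the mover's budget. The margin on $c$ is $\gamma+\varepsilon$, which is less than the margin $\eta$ on $a_1$. Every target costs at least $\kappa+\gamma(\kappa-1)/2-O(\varepsilon)>\rho_W\kappa$. Here $M\to k\kappa$.

\paragraph{Example 4: slack competitors, for $\kappa>1$.} Let $t\in\{0,k-1\}$. The first $k-t$ targets have price $\kappa$ and belong to separate lone fragile buyers. The other $t$ have price $1$ and belong to separate balanced fragile buyers. The mover is paced and holds $\nu$ units of an item $c_g$ in each group. The price of $c_g$ is $1$ in the first $k-t$ groups and $1+\gamma$ in the others. Choose $\nu$ so that the mover's budget is $(1-\gamma)(1-\varepsilon)p(A)$.

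Afterwards the mover has $\rho=1-\gamma$. The last $t$ targets cost $1+k\varepsilon$, and the first $k-t$ have the common price at which $A$ breaks even. In the last $t$ groups the target has margin $-\gamma+O(\varepsilon)$, while $c_g$ has the smaller margin $-\gamma-\gamma^2+O(\varepsilon)$. In the other groups the target has nonnegative margin, while $c_g$ has margin $\varepsilon-\gamma<0$. Here
\[
M=t+\nu\ \to\ t+\frac{t+(k-t)\kappa}{k},
\]
which is $\kappa$ for $t=0$ and $k+(\kappa-1)/k$ for $t=k-1$.

In Examples 1--3, group 2 attains $m_i$ for every constrained buyer, so these markets are aligned.

\subsection{The Example for Theorem~\ref{thm:spend}}
Let $\kappa>1$. For each $g$, a constrained buyer with budget $1$ and $\beta_g=1/(2k)$ holds an item $c_g\in G_g$ with supply $1$ and price $1$. So $E_*=1$. For every $h$, this buyer also bids $(1-\varepsilon)\kappa$ on an item $a_{gh}\in G_h$. A competitor with a slack budget values each $c_g$ at $1-\varepsilon$ and each $a_{gh}$ at $\kappa$, and holds the latter. Let
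\[
\rho=k(1-2\varepsilon),\qquad Q=\rho(1-\varepsilon)\kappa,\qquad \eta=1-3\varepsilon/2,
\]
and give each $a_{gh}$ supply $1/(kQ)$.

After the intervention each constrained buyer has $\rho_g=\rho$, and the competitor buys each $c_g$ at price $1-\varepsilon$. The item $a_{gg}$ costs $Q-(k-1)\eta$, and $a_{gh}$ costs $Q+\eta$ for $h\ne g$. These prices exceed $\kappa$, because $k\kappa-(k-1)>\kappa$.

In its own group, buyer $g$ has margin $(k-1)\eta$ on $a_{gg}$. This exceeds its margin $k-1-(2k-1)\varepsilon$ on $c_g$, and its other margins there are negative. In a group $h\ne g$ it has margin $-\eta$ on $a_{gh}$ and at most $-(1-\varepsilon)<-\eta$ elsewhere. So its only break-even tuple is $(a_{g1},\dots,a_{gk})$. It buys the whole supply of this tuple, which costs exactly its budget. Hence $E'=1/Q\to1/(k\kappa)$.

\end{document}
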